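# Uniform Inference for Quantile Treatment Effects in Fuzzy Designs with a First Stage of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for fuzzy regression discontinuity and kink designs presuppose that the researcher knows where the treatment probability is irregular, and whether the irregularity is a jump or a kink. This paper determines what that knowledge is worth. The treatment is binary, the structural distribution functions obey a known smoothness bound, and the treatment probability is any function whose slope has a known lower bound. We construct one band that covers quantile treatment effects simultaneously over quantiles, locations and complier groups. Suppose that outcome distributions are regular and the treatment probability stays away from zero. Then, for every such first stage, the band is within a constant factor of the shortest interval available to an oracle who knows the first stage and has $(n/\log n)^{4/5}$ observations. No method can raise the exponent $4/5$. If the first stage is a smooth function plus a piecewise polynomial with $J$ pieces, of any location and steepness, the oracle may be given $n/(J\log n)$ observations. This is sharp for $4\le J\le n^{1/7}$. Explicit rates follow for designs with both a jump and a kink, and for cutoffs that are phased in.

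**Keywords:** adaptation, honest confidence band, many weak instruments, quantile, regression discontinuity design, regression kink design

**JEL Codes:** C14, C21, C26

## 1 Introduction

Applied work identifies causal effects from several kinds of irregularity in a treatment probability. A jump gives the regression discontinuity design (RDD), and a kink gives the regression kink design (RKD). Each has its own local Wald ratio and its own rate of convergence. Actual first stages need not fit either description. A weak jump may accompany a strong kink, take-up may rise over a short range, and the cutoff may be undocumented.

Chiang, Hsu, and Sasaki (2019) place these designs in a common framework and obtain uniform bands for quantile treatment effects. The user of that framework still supplies the cutoff and the order of the derivative that jumps. The same is true of the methods of Feir, Lemieux, and Marmer (2016) and Noack and Rothe (2024), which allow the irregularity to be weak.

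To our knowledge, it has been an open question whether the design must be specified at all. This paper constructs a band that uses no cutoff, no order and no measure of strength. We compare it, one first stage at a time, with an oracle who knows the entire first stage. There are three results.

1. The band is valid for all first stages with slope at least $-M$, including all nondecreasing ones. Under a regularity condition, it matches an oracle with $(n/\log n)^{4/5}$ observations at each of them, up to a constant factor.
2. When the irregular part of the first stage is piecewise polynomial with $J$ pieces, the same band matches an oracle with $n/(J\log n)$ observations. This case contains jumps, kinks, their mixtures and steep ramps.
3. The exponent $4/5$ cannot be improved by any valid method. For $4\le J\le n^{1/7}$, neither can the order $n/(J\log n)$.

These results assume that the structural distribution functions have $s\ge2$ derivatives with a known bound, also across any cutoff. They concern orders of magnitude. Our tuning constant is conservative, and we provide neither exact asymptotic coverage nor an efficient algorithm.

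Section 2 reviews earlier work. Section 3 describes the band. Section 4 states the theorems and applies them to two examples. Section 5 concludes. Proofs are in the appendix.

## 2 Relation to the Literature

**Literature on Local Designs:** Hahn, Todd, and van der Klaauw (2001) and Card, Lee, Pei, and Weber (2015) establish identification in the RDD and the RKD. Frandsen, Frölich, and Melly (2012) and Chen, Chiang, and Sasaki (2020) treat complier quantiles. Dong (2018) combines a jump and a kink at a known cutoff, and Porter and Yu (2015) allow a jump at an unknown location. These two papers are the closest to ours in motivation. The recent distributional methods of Ma, Sasaki, and Yu (2026) and Schindl and Wasserman (2026) take the design as given. Our parameters are the marginal effects of Heckman and Vytlacil (2005), in the distributional form of Carneiro and Lee (2009).

**Literature on Robust and Honest Inference:** Calonico, Cattaneo, and Titiunik (2014) correct for smoothing bias, while Armstrong and Kolesár (2018) and Noack and Rothe (2024) bound it. When the first stage is known, our problem is linear, and its difficulty is given by the modulus of continuity of Donoho (1994). Theorem 1 is an application of that theory and serves only as our benchmark. Cai, Low, and Xia (2013) use such function-by-function benchmarks under shape restrictions. Low (1997) shows that honest intervals generally cannot adapt to unknown smoothness, which is why we take it as known. Our first test is a multiscale test of the kind studied by Dümbgen and Spokoiny (2001) and Dümbgen (2003).

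**Literature on Many Weak Instruments:** A first stage with many small irregularities supplies many weak instruments. Mikusheva and Sun (2022) analyze this situation in linear models. Our second test draws on their idea of discarding own-observation terms, on the sample splitting of Angrist and Krueger (1995), and on the confidence balls of Robins and van der Vaart (2006). Our lower bounds use the mixture method presented in Ingster and Suslina (2003). Hoffmann and Reiss (2008) study estimation in linear inverse problems with a noisy operator. In our problem the first stage enters nonlinearly and need not identify the target, and the comparison with the oracle holds at each first stage.

## 3 An Overview

We observe a random sample of $(Y,D,X)$, with an outcome $Y\in[0,1]$, a binary treatment $D$, and a running variable $X\in[0,1]$. Let
$$D=\mathbb 1\{V\le p(X)\},\qquad Y=DY^1+(1-D)Y^0,\qquad V\mid X\sim U[0,1].$$
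Thus $p(x)=E[D\mid X=x]$ is the first stage. Let $F_d(\cdot\mid x,u)$ be the CDF of $Y^d$ given $(X,V)=(x,u)$. It may depend on both arguments, so treatment is endogenous and $X$ is not excluded. Put $G^{y,d}=\mathbb 1\{Y\le y,D=d\}$ and
$$\mu^{y,1}(x,u)=\int_0^uF_1(y\mid x,v)\,dv,\qquad \mu^{y,0}(x,u)=\int_u^1F_0(y\mid x,v)\,dv .$$
For a function $\nu$ on $[0,1]^2$, write $\nu_p(x)=\nu(x,p(x))$. Then
$$E[G^{y,d}\mid X=x]=\mu^{y,d}_p(x).\tag{3.1}$$

A *target* is a point $t=(x_0,u_1,u_2)\in[0,1]^3$ with $u_1\le u_2$. It stands for the units with $X=x_0$ and $V\in[u_1,u_2]$. Define
$$L_t\nu=\int_0^1\partial_u\nu\big(x_0,u_1+v(u_2-u_1)\big)\,dv .$$
The CDF of $Y^d$ in this group and the group's quantile treatment effect are
$$F_{d,t}(y)=(2d-1)L_t\mu^{y,d},\qquad \tau_t(\theta)=F_{1,t}^{-1}(\theta)-F_{0,t}^{-1}(\theta).\tag{3.2}$$
Here $F^{-1}(\theta)=\inf\{y\in[0,1]:F(y)\ge\theta\}$, with $\inf\emptyset=1$. The choice $t=(x_0,p(x_0-),p(x_0+))$ gives the usual RDD parameter at a jump and the usual RKD parameter at a kink.

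By (3.1), the data reveal a smooth surface only along the graph of $p$. By (3.2), we want its slope in the vertical direction. A jump or a kink helps because the graph then fails to follow any single smooth curve. Other irregularities help for the same reason. We therefore test candidate surfaces without deciding which irregularity is present.

Let $\|\nu\|_s$ be the largest supremum norm among the partial derivatives of $\nu\in C^s$ of orders $0,\dots,s$. Let
$$\mathcal P=\{p:[0,1]\to[0,1]\ :\ x\mapsto p(x)+Mx\text{ is nondecreasing}\}.$$
The algorithm takes as inputs $s$, $M$ and a constant $\Lambda$ that depends only on them. We take $n$ to be even and write $\mathbb P_n$ for the sample average.

**Algorithm 1 (Construction of the Band).**

*Step 1.* Set $N=n/\log n$, $\eta=N^{-1/2}$ and $K=\lceil N^{2/5}\rceil$. Split the sample into halves $j=1,2$. Split $[0,1]$ into equal bins $I_1,\dots,I_K$ with midpoints $x_k$. Let $\bar Z^j_k$ denote the average of a variable $Z$ in half $j$ and bin $k$, set to zero if the bin is empty.

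*Step 2 (interval test).* Fix $(y,d)$ and write $G=G^{y,d}$. A function $\nu$ with $\|\nu\|_s\le M$ passes if there is $q\in\mathcal P$ such that, for all intervals $I\subset[0,1]$,
$$\big|\mathbb P_n[(D-q(X))\mathbb 1\{X\in I\}]\big|\ \vee\ \big|\mathbb P_n[(G-\nu_q(X))\mathbb 1\{X\in I\}]\big|\le\Lambda\eta\big(|I|^{1/2}+\eta\big).$$

*Step 3 (product test).* Let $r_k^j=\bar G_k^j-\nu(x_k,\bar D_k^j)$, and let $[z]_K$ be the point of $[-K^{-7/5},K^{-7/5}]$ nearest to $z$. The function $\nu$ passes if
$$T(\nu)=\sum_{k=1}^K[r_k^1r_k^2]_K\le\Lambda/K .$$

*Step 4.* Let $\underline F_{d,t}(y)$ and $\overline F_{d,t}(y)$ be the infimum and supremum of $(2d-1)L_t\nu$ over all $\nu$ that pass both tests. Use $0$ and $1$ if no function passes.

*Step 5.* Report
$$\widehat B_t(\theta)=\Big[\overline F_{1,t}^{-1}(\theta)-\underline F_{0,t}^{-1}(\theta),\ \ \underline F_{1,t}^{-1}(\theta)-\overline F_{0,t}^{-1}(\theta)\Big].$$

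The interval test uses irregularities that can be seen one at a time. The product test pools those that are too small to be seen individually. Its truncation limits the influence of bins in which $p$ moves so much that $\nu$ cannot be linearized.

## 4 A Framework for First Stages of Unknown Shape

### 4.1 The General Framework

Fix an integer $s\ge2$ and a constant $M\ge4$.

**Assumption 1 (Model).**
(i) The observations are i.i.d. and generated as in Section 3. The density $f_X$ is $M$-Lipschitz on $[0,1]$ and takes values in $[1/M,M]$.
(ii) For all $(y,d)$, the function $F_d(y\mid\cdot,\cdot)$ is continuous and $\|\mu^{y,d}\|_s\le M$.
(iii) $p\in\mathcal P$.

Part (ii) says that any irregularity in the reduced form comes from the first stage. It is stronger than the one-sided smoothness usually imposed at a known cutoff. Part (iii) allows infinitely many jumps and kinks, and it allows none. No relevance condition is imposed. The next assumption is used to compare widths and is not needed for coverage.

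**Assumption 2 (Regularity).**
(i) Each $F_d(\cdot\mid x,u)$ has a density on $[0,1]$ with values in $[1/M,M]$.
(ii) $p\ge1/M$, and $\|\mu^{y,d}\|_s\le M/2$ for all $(y,d)$.

Let $\mathcal P_J$ consist of those $p\in\mathcal P$ that can be written as $p_0+p_1$, where $\|p_0\|_s\le M$ and $p_1$ is piecewise polynomial with at most $J$ pieces of degree at most $s$. The breakpoints and coefficients of $p_1$ are unrestricted. Let $J(p)$ be the least $J$ with $p\in\mathcal P_J$, or $\infty$ if there is none.

**Example 1 (Jump, Kink, or Both).** Let $p\in\mathcal P$ have the form
$$p(x)=p_0(x)+\mathbb 1\{x\ge x_0\}\sum_{j=0}^s\pi_j(x-x_0)^j,$$
with $x_0\in[1/4,3/4]$, $\|p_0\|_s\le M$ and $|\pi_j|\le M$. The jump is $\pi_0$ and the kink is $\pi_1$. Here $J(p)\le2$.

**Example 2 (Phase-In).** For $0<\ell\le1/8$, let $p$ equal $1/4$ up to $1/2-\ell$, equal $3/4$ from $1/2+\ell$ on, and be linear in between. Here $J(p)\le3$.

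### 4.2 The Oracle

With $\|\cdot\|_2$ the norm of $L^2[0,1]$, define
$$\omega_{p,t}(\varepsilon)=\sup\big\{L_t\delta:\ \|\delta\|_s\le1,\ \|\delta_p\|_2\le\varepsilon\big\}.$$
An *oracle* knows $p$ and $f_X$, and has $m$ observations. Its procedures need coverage $1-\alpha$ only over the distributions that satisfy Assumption 1 with this $(p,f_X)$.

**Theorem 1 (Oracle Width).** *Fix $\alpha\in(0,1/2)$ and $\theta\in(0,1)$. There are $c,C>0$, depending only on $(s,M,\alpha,\theta)$, such that the following hold for all $m$, $t$ and $p\in\mathcal P$.*

*(i) The oracle has a band for $\tau_t(\cdot)$ whose width, under Assumptions 1 and 2(i), is at most $C\omega_{p,t}(m^{-1/2})$ with probability at least $1-\alpha$.*

*(ii) If $u_1\ge1/M$, then every oracle interval for $\tau_t(\theta)$ has length at least $c\,\omega_{p,t}(m^{-1/2})$ with probability at least $c$, at every distribution satisfying Assumptions 1 and 2.*

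The proof is in Appendix A.1.

### 4.3 The Main Result

**Theorem 2 (Adaptation to the First Stage).** *There are constants $\Lambda$, $C$ and $n_0$, depending only on $(s,M)$, with the following property. Suppose that Assumption 1 holds and $n\ge n_0$, and put*
$$N_p=\max\Big\{\Big(\frac n{\log n}\Big)^{4/5},\ \frac n{J(p)\log n}\Big\}.$$
*On an event of probability at least $1-1/n$, simultaneously for all $t$, $d$, $y$ and $\theta\in(0,1)$:*

*(i) $\underline F_{d,t}(y)\le F_{d,t}(y)\le\overline F_{d,t}(y)$ and $\tau_t(\theta)\in\widehat B_t(\theta)$;*

*(ii) $\overline F_{d,t}(y)-\underline F_{d,t}(y)\le C\,\omega_{p,t}(N_p^{-1/2})$;*

*(iii) if Assumption 2(i) also holds, $\widehat B_t(\theta)$ has length at most $C\,\omega_{p,t}(N_p^{-1/2})$.*

The proof is in Appendices A.2–A.5.

Under the conditions of Theorem 1(ii), the band is thus within a constant factor of the best pointwise interval of an oracle with $N_p$ observations. In particular, whenever an oracle can shrink its interval to a point at a given first stage, the band also shrinks to a point. If the oracle attains the rate $m^{-\gamma}$, the band attains at least $(n/\log n)^{-4\gamma/5}$.

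### 4.4 Sharpness

Let $t^*=(1/2,1/2,1/2)$. Let $P_p$ be the distribution with first stage $p$ under which $X,V,Y^0,Y^1$ are independent and uniform. It satisfies Assumptions 1 and 2 when $p\in\mathcal P$ and $p\ge1/4$.

**Theorem 3 (The Loss Is Unavoidable).** *Let $\alpha\in(0,1/2)$. Let $B_n$ be any intervals, based on $n$ observations, that cover $\tau_{t^*}(1/2)$ with probability at least $1-\alpha$ whenever Assumption 1 holds. Suppose that either*

*(a) $m_n/n^{4/5}\to\infty$, or*

*(b) $4\le J_n\le n^{1/7}$ and $m_nJ_n\log n/n\to\infty$.*

*Then there are $c>0$ and nondecreasing first stages $p_n$ with values in $[1/4,3/4]$, belonging to $\mathcal P_{J_n}$ in case (b), such that*
$$\omega_{p_n,t^*}(m_n^{-1/2})\to0\qquad\text{and}\qquad\liminf_n P_{p_n}\big(|B_n|\ge c\big)\ge c .$$

The proof is in Appendix A.6.

An oracle with $m_n$ observations learns the effect along this sequence, while $B_n$ does not. The exponent has a simple explanation. A first stage with $K$ wiggles of height $1/K$ gives the oracle a concentration parameter of order $m/K^2$. Without knowledge of the wiggles, there are $K$ instruments, and $n/K^2$ must exceed $\sqrt K$. The critical value is $K=n^{2/5}$, at which the oracle needs $m=n^{4/5}$.

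### 4.5 The Examples Revisited

Let $h=\varepsilon^{2/(2s+1)}\le1/4$. The constants in $\asymp$ depend only on $(s,M)$. In both examples $J(p)$ is bounded, so Theorem 2 applies with $\varepsilon^2\asymp\log n/n$.

**Corollary 1 (Jump, Kink, or Both).** *In Example 1, for $t=(x_0,p(x_0-),p(x_0+))$,*
$$\omega_{p,t}(\varepsilon)\asymp\min\Big\{1,\ \min_{0\le j\le s}\frac{h^{s-j}}{|\pi_j|}\Big\}.$$

The terms $j=0$ and $j=1$ are the familiar RDD and RKD rates. The band attains the best term, even when the Wald ratio of that order is biased.

For instance, take $s\ge3$, $\pi_1\asymp1$ and $\pi_0=h^{s/2}$. The usual error bound for the jump ratio is $h^s/\pi_0=h^{s/2}$. The kink ratio has a bias proportional to $\pi_0/\pi_1$, which is of the same order. Corollary 1 gives the smaller order $h^{s-1}$.

**Corollary 2 (Phase-In).** *In Example 2:*

*(i) for $t=(1/2,1/4,3/4)$, we have $\omega_{p,t}(\varepsilon)\asymp(h+\ell)^s$;*

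*(ii) for $t=(1/2,u_0,u_0)$ with $u_0\in[3/8,5/8]$, we have*
$$\omega_{p,t}(\varepsilon)\asymp\min\big\{1,\ \ell+(\varepsilon^2/\ell)^{(s-1)/(2s+1)}\big\}.$$

A phase-in shorter than $h$ thus leaves the RDD rate unchanged. A longer one reveals how the effect varies among compliers. With $\ell=N^{-(s-1)/(3s)}$, the band for the marginal effects in (ii) has width of order at most $N^{-(s-1)/(3s)}$. Both corollaries are proved in Appendix A.7.

**Remark 1.** Coverage is simultaneous in $t$, so the target may be chosen after looking at the data. To cover a target defined through the unknown $p$, take the union of $\widehat B_t$ over a confidence set for $t$. In Example 1 with $x_0$ known, one-sided local polynomial fits give such a set of diameter $O(h^s)$. Since $L_t\nu$ is Lipschitz in $t$, the order in Corollary 1 is unchanged.

## 5 Summary

Inference on quantile treatment effects does not require a choice between the RDD and the RKD, or a known cutoff. Given a smoothness bound on the structural distributions and a lower bound on the slope of the first stage, one band is valid for every design. At regular distributions, it matches an oracle with $(n/\log n)^{4/5}$ observations, and the exponent is optimal. With a bounded number of polynomial pieces, only a logarithmic factor in sample size is lost, and that factor is necessary.

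We have not determined whether the logarithm accompanying the exponent $4/5$ is needed. Calibration and computation of the band also remain to be studied. When the design is known and strong, the asymptotically exact bands of Chiang, Hsu, and Sasaki (2019) remain the practical choice.

## A Mathematical Appendix

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(s,M)$, and also on $(\alpha,\theta)$ in A.1 and A.6. Write $\|\phi\|_{BV}$ for the supremum norm plus the total variation, and
$$\|g\|_*=\sup_{I}|I|^{-1/2}\Big|\int_Ig\Big|,$$
where $I$ ranges over subintervals of $[0,1]$. Every $p\in\mathcal P$ has $\|p\|_{BV}\lesssim1$. A $C^s$ function on an interval or a square extends to the line or the plane with $\|\cdot\|_s$ increased by at most a constant factor (Whitney, 1934). We use four elementary facts.

**(F1)** For a finite signed measure $\lambda$ and an interval $I$,
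$$\Big|\int_I\phi\,d\lambda\Big|\le\|\phi\|_{BV}\sup_{I'\subset I}|\lambda(I')| .$$
This follows by writing $\phi$ as a constant plus a difference of monotone functions and integrating over level sets. It applies to finite sums, and it gives $\|\phi g\|_*\le\|\phi\|_{BV}\|g\|_*$.

**(F2)** Suppose that $|g^{(s)}|\lesssim1$ and $\int_Ig^2\lesssim k^{2s+1}$ on an interval of length $k$. Then $|g^{(i)}|\lesssim k^{s-i}$ within distance $k$ of $I$, for $0\le i\le s$. This follows from Taylor's theorem and the equivalence of norms on polynomials of bounded degree.

**(F3)** By homogeneity, $|L_t\delta|\le\omega_{p,t}(\varepsilon)\max\{\|\delta\|_s,\|\delta_p\|_2/\varepsilon\}$.

**(F4)** If $\underline F\le F\le\overline F$, then $\overline F^{-1}\le F^{-1}\le\underline F^{-1}$. If also $\overline F-\underline F\le w$ and the CDF $F$ has density at least $1/M$ on $[0,1]$, then $\underline F^{-1}-\overline F^{-1}\le2Mw$.

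### A.1 Proof of Theorem 1

Write $\omega=\omega_{p,t}(m^{-1/2})$.

**Part (i).** Embed $C^s$ in $C^s\times L^2$ by $\delta\mapsto(\delta,\sqrt m\,\delta_p)$, and give the product the maximum norm. By (F3) and the Hahn–Banach theorem, there is $k\in L^2$ with $\|k\|_2\le\sqrt m\,\omega$ and
$$\Big|L_t\delta-\int k\,\delta_p\Big|\le\omega\|\delta\|_s\qquad\text{for all }\delta\in C^s.$$
By (3.1), the estimator $\mathbb P_m[k(X)G^{y,d}/f_X(X)]$ of $L_t\mu^{y,d}$ has bias at most $M\omega$.

Symmetrize, order the observations by $Y$, and apply Doob's inequality. This bounds the expected supremum over $(y,d)$ of the centered estimator by a constant times $\|k\|_2/\sqrt m\le\omega$. Markov's inequality gives CDF bands of width $O(\omega)$, and (F4) converts them into the required band.

**Part (ii).** Choose $\delta$ with $\|\delta\|_s\le1$, $\|\delta_p\|_2\le m^{-1/2}$ and $L_t\delta\ge\omega/2$. Let $\chi(u)$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1/(2M),1]$. Replace $F_1(y\mid x,u)$ by
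$$F_1(y\mid x,u)+\kappa\,y(1-y)\,\partial_u(\chi\delta)(x,u).$$
For a small constant $\kappa$, this is a CDF with density in $(0,2M]$. The function $\mu^{y,1}$ changes by $\kappa y(1-y)\chi\delta$, so Assumption 1 still holds.

The subdensity of $(Y,D=1)$ given $X=x$ was at least $M^{-2}$, and it changes by $\kappa(1-2y)\delta_p(x)$. The $\chi^2$ divergence for $m$ observations is therefore at most $\exp(\kappa^2M^3)-1$. For small $\kappa$, the total variation distance is at most $(1-2\alpha)/2$.

At $y^*=F_{1,t}^{-1}(\theta)$ we have $y^*(1-y^*)\ge\theta(1-\theta)/M^2$. The value $F_{1,t}(y^*)$ rises by $\kappa y^*(1-y^*)L_t\delta$. Since the new density is at most $2M$, the effect $\tau_t(\theta)$ moves by at least a constant times $\omega$. Under the original distribution, a valid interval contains both values with probability at least $(1-2\alpha)/2$. ∎

### A.2 The Interval Test

The sets $\{X\in I,Y\in I',D\in E\}$, with $I,I'$ intervals and $E\subset\{0,1\}$, form a VC class. We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). They give an event $E_1$, of probability at least $1-n^{-2}$, on which the empirical measure $\mathbb P^j$ of each half satisfies
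$$|\mathbb P^jA-PA|\lesssim\eta\sqrt{PA}+\eta^2\qquad\text{for all sets }A\text{ in this class}.\tag{A.1}$$
From now on we drop the superscript $(y,d)$. All events and constants are common to all $(y,d)$.

**Lemma 1.** *On $E_1$, the function $\mu$ passes the interval test if $\Lambda$ is large enough. If $\nu$ passes it, then $\delta=\mu-\nu$ satisfies $\|\delta_pf_X\|_*+\|\delta_p\|_*\lesssim(1+\Lambda)\eta$.*

*Proof.* The functions $q$ and $\nu_q$ have $BV$ norms $O(1)$, uniformly over $q\in\mathcal P$ and $\|\nu\|_s\le M$. By (A.1) and (F1), the two averages in Step 2 differ from
$$\int_I(p-q)f_X\qquad\text{and}\qquad\int_I(\mu_p-\nu_q)f_X$$
by $O(\eta|I|^{1/2}+\eta^2)$. Both integrals vanish at $(\nu,q)=(\mu,p)$, which proves the first claim.

If $(\nu,q)$ passes, both integrals are $O((1+\Lambda)\eta|I|^{1/2})$. For $|I|<\eta^2$ this holds because the integrands are bounded. Now
$$\delta_p=(\mu_p-\nu_q)-(p-q)\phi,\qquad\phi(x)=\int_0^1\partial_u\nu\big(x,q(x)+v(p(x)-q(x))\big)\,dv .$$
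Since $\partial_u\nu$ is Lipschitz, $\|\phi\|_{BV}\lesssim1$. Also $\|1/f_X\|_{BV}\lesssim1$. Apply (F1). ∎

### A.3 The Product Test

**Lemma 2.** *For a suitable $\Lambda$ and $n\ge n_0$, there is an event $E_2\subset E_1$ of probability at least $1-1/n$ on which $\mu$ passes both tests, and every $\nu$ that passes both satisfies $\|(\mu-\nu)_p\|_2\lesssim1/K$.*

*Proof.* Note that $\eta\asymp K^{-5/4}$, and put $\sigma=\eta\sqrt K\asymp K^{-3/4}$.

**Step 1: Geometry.** Let $o_k$ be $1/K$ plus the variation of $p$ on the closure of $I_k$, so that $\sum_ko_k\lesssim1$. Call $k$ *good* if $o_k\le K^{-2/5}$. All but $O(K^{2/5})$ indices are good. We write $\sum'$ for sums restricted to good indices.

Let $p_k=E[D\mid X\in I_k]$ and $z_k=(x_k,p_k)$. The polygon through $z_1,\dots,z_K$ has length $O(1)$. We can therefore divide the indices into $O(K^{1/2})$ *blocks* of consecutive indices, within each of which the polygon has length at most $K^{-1/2}$.

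Since $f_X$ is Lipschitz, $E[X\mid X\in I_k]=x_k+O(K^{-2})$. Taylor's theorem then gives, for any $\gamma$ with $\|\gamma\|_s\le2M$,
$$E[\gamma_p(X)\mid X\in I_k]=\gamma(z_k)+O(o_k^2).\tag{A.2}$$

**Step 2: The event.** On $E_1$, for large $n$, each bin contains at least a constant times $n/K$ observations from each half. Put $e^j_k(Z)=\bar Z_k^j-E[Z\mid X\in I_k]$.

Use the quantiles of the two subdistribution functions $y\mapsto EG^{y,d}$ to choose a family $\mathcal G$ of $O(n)$ indicators $G^{y,d}$, including $0$ and $D$. We can arrange that each $G$ has some $G'\in\mathcal G$ with $G'\le G$ and $E(G-G')\le1/n$. By (A.1),
$$e_k^j(G)=e_k^j(G')+O(\sigma^2).\tag{A.3}$$

Condition on the bin of every observation, with bin counts as above. Let $a$ be a vector that is fixed or depends only on the half other than $j$. By Hoeffding's inequality, with conditional probability at least $1-n^{-10}$,
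$$\Big|\sum\nolimits'a_ke_k^j(Z)\Big|\lesssim\sigma\Big(\sum\nolimits'a_k^2\Big)^{1/2}.\tag{A.4}$$
Let $E_2$ be the subset of $E_1$ on which (A.4) holds for all $Z\in\mathcal G$ and the following vectors:

- the indicator of any run of consecutive indices;
- for each block, an orthonormal basis of the span of $(1)$, $(x_k)$ and $(p_k)$ on its good indices;
- for $j=1$, the vector $(e_k^2(Z'))$ restricted to any run, with $Z'\in\mathcal G$.

There are $O(n^2K^2)$ inequalities, so $P(E_2)\ge1-1/n$ for large $n$. On $E_2$, we have $|e_k^j(Z)|\lesssim\sigma$ for good $k$. Consequently, for every run and all $Z,Z'\in\mathcal G$,
$$\Big|\sum\nolimits'_{k\in\text{run}}e_k^1(Z)e_k^2(Z')\Big|\lesssim\sigma^2K^{1/2}\lesssim1/K.\tag{A.5}$$

**Step 3: Expansion of the statistic.** Work on $E_2$, and let $\nu$ pass the interval test. Until $\Lambda$ is fixed at the end of this step, constants may depend on it through Lemma 1. Put
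$$\delta=\mu-\nu,\qquad f_k=\delta(z_k),\qquad g_k=\partial_u\nu(z_k),\qquad\zeta_k^j=e_k^j(G')-g_ke_k^j(D).$$
For good $k$, equations (A.2) and (A.3) and a Taylor expansion of $\nu$ give
$$r_k^j=f_k+\zeta_k^j+O(\sigma^2+o_k^2).$$
Lemma 1 and (A.2) give $|f_k|\lesssim\sigma+o_k^2\lesssim\sigma$. Hence $|r_k^1r_k^2|\lesssim K^{-3/2}$, and for large $n$ no good term is truncated.

The other indices contribute $O(K^{2/5}K^{-7/5})=O(1/K)$ to $T(\nu)$. The remainders contribute a constant times
$$\sum\nolimits'\sigma(\sigma^2+o_k^2)\lesssim K\sigma^3+\sigma K^{-2/5}\lesssim1/K.$$
The sequence $(g_k)$ has $BV$ norm $O(1)$, so (F1) and (A.5) give $\sum'\zeta_k^1\zeta_k^2=O(1/K)$. With $S^2=\sum'f_k^2$, we obtain
$$T(\nu)=S^2+\sum\nolimits'f_k(\zeta_k^1+\zeta_k^2)+O(1/K).\tag{A.6}$$

To bound the middle term, consider a block $\mathcal B$ that contains a good index $k_0$. Write $f_k=a_k+R_k$, where $a_k$ is the first-order Taylor polynomial of $\delta$ at $z_{k_0}$, evaluated at $z_k$. On the block,
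$$\|R\|_{BV}\lesssim K^{-1},\qquad\|f\|_{BV}\lesssim K^{-1/2},\qquad\|g-g_{k_0}\|_{BV}\lesssim K^{-1/2}.$$
Hence $f_kg_k=g_{k_0}a_k+\tilde R_k$ with $\|\tilde R\|_{BV}\lesssim K^{-1}$.

Apply (A.4) to $a$ through the orthonormal basis. Apply it to $R$ and $\tilde R$ through runs and (F1). With $S_{\mathcal B}^2=\sum'_{k\in\mathcal B}f_k^2$, this gives
$$\Big|\sum\nolimits'_{k\in\mathcal B}f_k\zeta_k^j\Big|\lesssim\sigma\big(S_{\mathcal B}+K^{-1}|\mathcal B|^{1/2}\big).$$
By the Cauchy–Schwarz inequality, the sum over the $O(K^{1/2})$ blocks is $O(\sigma K^{1/4}(S+K^{-1/2}))$. Therefore
$$T(\nu)=S^2+O\big(K^{-1/2}S+K^{-1}\big).\tag{A.7}$$

For $\nu=\mu$, every $f_k$ is zero. Then (A.6) gives $T(\mu)=O(1/K)$ with a constant that does not depend on $\Lambda$. Fix $\Lambda$ large enough for this bound and for Lemma 1, so that $\mu$ passes both tests. For any $\nu$ that passes both, (A.7) now gives $S^2\lesssim1/K$.

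**Step 4: Good bins with good neighbors.** Suppose that $k-1$, $k$ and $k+1$ are all good, and let $x\in I_k$. Since $p\in\mathcal P$,
$$p_{k-1}-2M/K\le p(x)\le p_{k+1}+2M/K .$$
Thus $(x,p(x))$ lies within $O(1/K)$ of the segment from $z_{k-1}$ to $z_{k+1}$. Linear interpolation along that segment gives
$$|\delta_p(x)|\lesssim|f_{k-1}|+|f_{k+1}|+K^{-1}+(o_{k-1}+o_k+o_{k+1})^2 .$$
Since $\sum'o_k^4\lesssim K^{-6/5}$, these bins contribute $O(K^{-1}(S^2+K^{-1}+K^{-6/5}))=O(K^{-2})$ to $\|\delta_p\|_2^2$.

**Step 5: The remaining bins.** There are $O(K^{2/5})$ of them. Cut them wherever the nondecreasing function $\tilde p(x)=p(x)+Mx$ crosses a multiple of $K^{-2/5}$. This leaves $O(K^{2/5})$ open intervals $I$, each of length at most $1/K$.

On each such interval, Taylor's theorem gives $\delta_p=\phi+O(K^{-4/5})$, where $\phi$ is a bounded affine function of $\tilde p$. In particular, $\phi$ is monotone. Since $K^{-4/5}K^{-1/2}\lesssim\eta$, Lemma 1 gives $|\int_{I'}\phi|\lesssim\eta|I'|^{1/2}$ for every interval $I'\subset I$.

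On one side of any $x\in I$, the function $\phi$ keeps the sign of $\phi(x)$ and has at least its magnitude. Therefore
$$\phi(x)^2\lesssim\min\{1,\ \eta^2/\operatorname{dist}(x,\partial I)\},$$
and $\int_I\delta_p^2\lesssim\eta^2\log n$. The total over these intervals is $O(K^{2/5-5/2}\log n)=O(K^{-2})$. ∎

### A.4 Piecewise Polynomial First Stages

A bound on $\|\delta_p\|_*$ does not give a comparable bound on $\|\delta_p\|_2$. The next lemma removes most of $\delta_p$ by a smooth correction that leaves the target unchanged. Its constants do not depend on the lengths or slopes of the pieces.

**Lemma 3.** *If $p\in\mathcal P_J$, $\|\delta\|_s\le1$ and $\|\delta_p\|_*\le\eta$, then $|L_t\delta|\lesssim\omega_{p,t}(\sqrt J\,\eta)$ for every $t$.*

*Proof.* **Step 1: Coordinates.** Write $p=p_0+p_1$ as in the definition of $\mathcal P_J$, and put
$$w(x,u)=u-p_0(x)+(2M+1)x,\qquad W(x)=w(x,p(x)).$$
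The function $W$ is bounded and piecewise polynomial, and $W(x)-x$ is nondecreasing. After extending $\delta$ and $p_0$, write $\delta(x,u)=\Delta(x,w(x,u))$ with $\|\Delta\|_s\lesssim1$. Then $f:=\delta_p$ equals $\Delta(x,W(x))$.

We will construct a function $\gamma$ on $\mathbb R$ that vanishes near $w(x_0,u_1)$ and $w(x_0,u_2)$ and satisfies
$$\|\gamma\|_s\lesssim1,\qquad\|f-\gamma\circ W\|_2^2\lesssim J\eta^2.\tag{A.8}$$
Then $L_t(\gamma\circ w)=0$, and (F3) applied to $\delta-\gamma\circ w$ proves the lemma.

Cut $[0,1]$ at the breakpoints of $p_1$. Within each piece, cut at the real parts of the complex roots of $W'$, and wherever $W$ equals $w(x_0,u_1)$ or $w(x_0,u_2)$. This gives $O(J)$ open *cells*, whose images under $W$ are disjoint. It suffices to construct $\gamma$ with compact support in the image of each cell, with $\|\gamma\|_s\lesssim1$ and squared error $O(\eta^2)$ on that cell.

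Fix a cell $(a,b)$, and let $\rho(x)=\min\{x-a,b-x\}$. Every root of $W'$ is at distance at least $\rho(x)$ from $x$. Factoring $W'$ shows that, for $x,x'$ in the cell,
$$\begin{aligned}W'(x')&\lesssim W'(x)&&\text{if }|x'-x|\le3\rho(x),\\ W'(x')&\asymp W'(x)&&\text{if }|x'-x|\le\rho(x)/2.\end{aligned}\tag{A.9}$$

**Step 2: Local bounds.** Let $I$ be a subinterval of the cell, and put $l=|W(I)|\ge|I|$. We claim that
$$\sup_I|f|\lesssim l^s+\eta|I|^{-1/2}.\tag{A.10}$$
If $W'$ varies by a bounded factor on $I$, we claim further that $g=f\circ W^{-1}$ satisfies
$$\sup_{W(I)}|g^{(i)}|\lesssim l^{-i}\big(l^s+\eta|I|^{-1/2}\big),\qquad0\le i\le s.\tag{A.11}$$

Let $Q$ be the Taylor polynomial of degree $s-1$ of $\Delta$ at a point of $I\times W(I)$. Rescale this rectangle to the unit square. In the new coordinates, $\Delta-Q$ and its derivatives up to order $s$ are $O(l^s)$.

The function $Q(x,W(x))$ is a polynomial of degree at most $s^2$. Its integral over any subinterval of $I$ is $O(\eta|I|^{1/2}+l^s|I|)$. By equivalence of norms, this polynomial and its rescaled derivatives are $O(l^s+\eta|I|^{-1/2})$. This proves (A.10).

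Under the additional hypothesis, the rescaled $W$ is a polynomial bijection of $[0,1]$ whose derivative is bounded above and below. It and its inverse therefore have bounded derivatives up to order $s$. The chain rule gives (A.11).

**Step 3: The correction.** Put $\Phi(x)=\rho(x)^{2s+1}W'(x)^{2s}$. Let $a'<b'$ be the two points at which $\rho=(b-a)/4$.

Suppose first that $\Phi(a')\le\eta^2$ or $\Phi(b')\le\eta^2$. By (A.9), the whole cell satisfies $l^{2s}|I|\lesssim\eta^2$. Then (A.10) gives $\int_a^bf^2\lesssim\eta^2$, and we take $\gamma=0$.

Otherwise, since $\Phi$ tends to zero at $a$ and $b$, there are $x_-\in(a,a')$ and $x_+\in(b',b)$ with $\Phi(x_\pm)=\eta^2$. Define $k(x)$ and $l(x)$ by
$$k(x)^{2s+1}W'(x)^{2s}=\eta^2,\qquad l(x)=k(x)W'(x).$$
Then $k(x_\pm)=\rho(x_\pm)$ and $l(x)^s=\eta\,k(x)^{-1/2}$.

Let $x\in[x_-,x_+]$. One of $x_\pm$ lies between $x$ and its nearer endpoint, so (A.9) gives $\Phi(x)\gtrsim\eta^2$. Equivalently, $k(x)\lesssim\rho(x)$. Apply (A.11) to an interval centered at $x$ whose length is a small constant times $k(x)$. The image of this interval has length of order $l(x)$, so $l(x)\lesssim1$ and
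$$|g^{(i)}(W(x))|\lesssim l(x)^{s-i},\qquad0\le i\le s.\tag{A.12}$$

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $[W(x_-),W(x_+)]$ and equal to one on
$$\big[W(x_-+\rho(x_-)/2),\ W(x_+-\rho(x_+)/2)\big].$$
By (A.9), the two transition intervals have lengths of order $l(x_\pm)$, and $l(x)\asymp l(x_\pm)$ when $W(x)$ lies in them. We may thus choose $|\chi^{(i)}|\lesssim l(x_\pm)^{-i}$ there. Put $\gamma=\chi g$. By (A.12) and Leibniz's rule, $\|\gamma\|_s\lesssim1$.

The difference $f-\gamma\circ W$ is bounded by $|f|$. Within the cell, it vanishes outside the two intervals of lengths $\tfrac32\rho(x_\pm)$ that adjoin $a$ and $b$. By (A.9), each of these satisfies $l^{2s}|I|\lesssim\Phi(x_\pm)=\eta^2$. By (A.10), each contributes $O(\eta^2)$ to the squared error. This proves (A.8). ∎

### A.5 Proof of Theorem 2

Work on $E_2$. Every $\mu^{y,d}$ passes both tests by Lemma 2. Part (i) follows from (3.2) and (F4).

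Let $\nu$ pass both tests and put $\delta=\mu-\nu$, so that $\|\delta\|_s\le2M$. Lemma 2 and (F3) give
$$|L_t\delta|\lesssim\omega_{p,t}(N^{-2/5}).$$
If $J(p)<\infty$, Lemmas 1 and 3, applied to a constant multiple of $\delta$, give
$$|L_t\delta|\lesssim\omega_{p,t}\big(\sqrt{J(p)/N}\big).$$
Taking the smaller bound proves (ii). Under Assumption 2(i), each $F_{d,t}$ has density at least $1/M$, so (iii) follows from (F4). ∎

### A.6 Proof of Theorem 3

Let $p^\circ(x)=1/4+x/2$. The function $\delta(x,u)=u-p^\circ(x)$ shows that $\omega_{p^\circ,t^*}(\varepsilon)=1$ for every $\varepsilon$. By Theorem 1(ii),
$$P_{p^\circ}(|B_n|\ge c)\ge c.\tag{A.13}$$

Divide $[0,1]$ into bins of length $b$. Let $\psi(z)=\tfrac12\max\{0,\min(z,1-z)\}$. For $\xi_k\in\{-1,0,1\}$, put
$$p_\xi(x)=p^\circ(x)+b\sum_{k=0}^{1/b-1}\xi_k\,\psi(x/b-k).$$
This function is nondecreasing and takes values in $[1/4,3/4]$.

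**Step 1: The oracle.** Suppose that $H$ bins with $\xi_k\ne0$ lie within distance $\rho\ge b$ of $1/2$. Let $\|\delta\|_s\le1$ and $\|\delta_{p_\xi}\|_2\le\varepsilon$. On one of these bins, the $L^2$ norm of $\delta_{p_\xi}$ is at most $\varepsilon/\sqrt H$.

Let $z$ be the point of the graph at the left end of that bin. On the bin, $\delta_{p_\xi}$ equals an affine function of $x$, plus $\pm\partial_u\delta(z)\,b\,\psi(x/b-k)$, plus $O(b^2)$. Since $\psi$ is not affine on $[0,1]$, it follows that
$$|\partial_u\delta(z)|\lesssim b+\varepsilon(Hb^3)^{-1/2}.$$
Since $\partial_u\delta$ is Lipschitz,
$$\omega_{p_\xi,t^*}(\varepsilon)\lesssim\rho+\varepsilon(Hb^3)^{-1/2}.\tag{A.14}$$

**Step 2: Mixtures.** The law of $Y$ given $(D,X)$ does not depend on $\xi$. Let $\xi$ be random, with an independent copy $\xi'$. The $\chi^2$ divergence of the mixture of the $P_{p_\xi}^n$ from $P_{p^\circ}^n$ satisfies
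$$1+\chi^2=E\Big(1+\int\frac{(p_\xi-p^\circ)(p_{\xi'}-p^\circ)}{p^\circ(1-p^\circ)}\Big)^n\le E\exp\Big(n\sum_k\beta_k\xi_k\xi_k'\Big),$$
for constants $0\le\beta_k\le b^3$. If $\chi^2\to0$, then (A.13) holds up to $o(1)$ under the mixture, and hence under one of its components. It remains to choose a mixture for which $\chi^2$ and the right-hand side of (A.14) both tend to zero.

*Case (a).* Choose $b$ with $n^2b^5\to0$ and $m_nb^2\to\infty$. Let the $\xi_k$ be independent random signs. Then
$$1+\chi^2\le\cosh(nb^3)^{1/b}\le\exp(n^2b^5/2)\to1.$$
With $H\asymp\rho/b$, the bound (A.14) is of order $\rho+(m_n\rho b^2)^{-1/2}$. This tends to zero if $\rho\to0$ slowly enough.

*Case (b).* Take $1/b=\lceil(100N)^{1/3}\rceil$, $\rho=1/\log n$ and $H=\lfloor(J_n-1)/3\rfloor$. Among the bins within distance $\rho$ of $1/2$, form $H$ disjoint groups of $R\asymp\rho/(bH)$ bins each. Independently in each group, set $\xi_k=1$ on one uniformly chosen bin. Set all other $\xi_k$ to zero. Then $p_\xi\in\mathcal P_{J_n}$, and
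$$1+\chi^2\le\big(1+n^{1/100}/R\big)^H\to1,$$
because $1/100+2/7<1/3$. The bound (A.14) is of order $\rho+(m_nJ_n/N)^{-1/2}$, which tends to zero. ∎

### A.7 Proofs of the Corollaries

In the upper bounds, $\delta$ satisfies $\|\delta\|_s\le1$ and $\|\delta_p\|_2\le\varepsilon=h^{s+1/2}$, and is extended to the plane. The bound $|L_t\delta|\le1$ is immediate.

**Proof of Corollary 1.** Write $\pi(x)=\sum_j\pi_j(x-x_0)^j$ and $\Pi=\max_j|\pi_j|h^j$. Apply (F2) to $\delta(x,p_0(x))$ on the left of $x_0$, and to $\delta(x,p_0(x)+\pi(x))$ on the right. Both functions are $O(h^s)$ on $[x_0,x_0+h]$. Their difference is $\pi g$, where
$$g(x)=\int_0^1\partial_u\delta\big(x,p_0(x)+v\pi(x)\big)\,dv .$$
The function $g$ has $s-1$ bounded derivatives, and $g(x_0)=L_t\delta$.

If $\Pi=|\pi_0|$, evaluation at $x_0$ gives $\Pi|L_t\delta|\lesssim h^s$. Otherwise $\Pi\le Mh$. The Taylor polynomial $Q$ of $g$ at $x_0$, of degree $s-2$, then satisfies $|\pi Q|\lesssim h^s$ on $[x_0,x_0+h]$. For polynomials of bounded degree on an interval, compactness gives $\sup|\pi Q|\gtrsim\sup|\pi|\sup|Q|$. So again $\Pi|L_t\delta|\lesssim h^s$.

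For the lower bound, let $\chi$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Take
$$\delta(x,u)=u-p_0(x)-\pi(x)\chi\big((x-x_0)/h\big).$$
Then $L_t\delta=1$, $\|\delta\|_s\lesssim1+\Pi h^{-s}$ and $\|\delta_p\|_2\lesssim\Pi h^{1/2}$. Apply (F3). ∎

**Proof of Corollary 2.** (i) Let $k=\max\{h,\ell\}$. Applying (F2) on the two flat parts of $p$ gives $|\delta(1/2,1/4)|+|\delta(1/2,3/4)|\lesssim k^s$.

Conversely, take a smooth bump of radius $k/4$ and height $k^s$, centered at $(1/2,1/4)$. If $k=\ell$, it misses the graph of $p$. If $k=h$, its restriction to the graph has $L^2$ norm $O(\varepsilon)$. Apply (F3).

(ii) The ramp is given by $x=\lambda(u):=1/2+4\ell(u-1/2)$. Put $k=\min\{1/8,(\varepsilon^2/\ell)^{1/(2s+1)}\}$ and $g(u)=\delta(\lambda(u),u)$. Then $\int_{1/4}^{3/4}g^2\le\varepsilon^2/(4\ell)$. It follows that $|g'(u_0)|\lesssim k^{s-1}$, by (F2) if $k<1/8$ and trivially otherwise. Since $L_t\delta=g'(u_0)+O(\ell)$, the upper bound follows.

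For the lower bound, we apply (F3) to two functions. The first is $k^s\psi((u-u_0)/k)$, where $\psi$ is now smooth, supported in $[-1,1]$, and has $\psi'(0)=1$. It gives $\omega_{p,t}(\varepsilon)\gtrsim k^{s-1}$. The second is $(\lambda(u)-x)\chi(u)$, where $\chi$ is smooth, equals one on $[3/8,5/8]$, and vanishes at $1/4$ and $3/4$. It is zero on the graph of $p$, and gives $\omega_{p,t}(\varepsilon)\gtrsim\ell$. ∎
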